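# Smallest bias compatible with nonnegativity in state tomography near the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator that always returns a density matrix is biased. For one-qubit maximum likelihood tomography with $N$ trials, Sugiyama, Turner and Murao derived approximate formulas in which the effect of the state-space boundary fades like $e^{-N/N^*}$, for an explicit scale $N^*$. We determine how much faster the bias can fade.

Fix a finite informationally complete measurement in any finite dimension. Consider the worst-case bias over states whose eigenvalues are at least a given $\delta$, and let $N^*$ be the corresponding worst-case scale. As $\delta\to0$ with $N\gg N^*\ln(1/\delta)$, the smallest bias of a physical estimator is
$$\exp[-(\pi^2/4+o(1))N/N^*].$$
This rate can be attained with an expected squared Hilbert–Schmidt distance that is asymptotically at most the Cramér–Rao bound. For Pauli measurements of a qubit, the coefficient achieved by maximum likelihood is at most $1$, compared with the optimal $\pi^2/4$.

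For one qubit we also optimize over all measurements, including collective ones. On the Bloch ball of radius $r\to1$, with $N(1-r)\gg\ln\frac1{1-r}$, the smallest bias is $\exp[-(\pi^2/4+o(1))N(1-r)]$.

## I. Introduction

State tomography turns a finite list of measurement outcomes into a description of a quantum system [1]. Two properties of that description are commonly wanted. It should be positive semidefinite, so that entropies, fidelities and entanglement measures can be computed from it. It should also be correct on average, since a systematic error survives averaging over repeated experiments. Linear inversion has only the second property, and maximum likelihood has only the first. Schwemmer *et al.* proved that no estimator has both [2].

The severity of this conflict depends on the true state. At pure states, the optimal-fidelity bound of Massar and Popescu already forces a worst-case bias of order at least $1/N$ after $N$ trials [3]. At full-rank states, unphysical linear estimates eventually become rare. Sugiyama, Turner and Murao studied the crossover for one qubit, using a Gaussian model of the data and a planar model of the boundary [4]. They identified the scale
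$$
N^*(\mathbf s)=\frac{2\,\mathbf e\cdot F_{\mathbf s}^{-1}\mathbf e}{(1-\|\mathbf s\|)^2},\qquad \mathbf e=\frac{\mathbf s}{\|\mathbf s\|},\tag{1}
$$
where $\mathbf s$ is the Bloch vector and $F_{\mathbf s}$ the Fisher matrix. In their formulas, the boundary effects on maximum likelihood decay like $e^{-N/N^*(\mathbf s)}$.

Later work examined the bias of maximum likelihood numerically [5], estimated how much data makes linear inversion physical [6], and argued that bias should not be removed at the expense of physicality or mean squared error [7]. Exactly unbiased collective schemes are now known, but their estimates can have negative eigenvalues [8]. In classical statistics, sampling for a random length of time can reconcile unbiasedness with a range constraint when the mean stays away from the boundary [9, 10]. To our knowledge, the best exponential rate for the bias of a physical estimator at fixed $N$ has not been determined.

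One might expect $1/N^*$ to be that rate, because $e^{-N/N^*}$ is roughly the probability that a linear estimate needs repair. In this paper we show that, close to the boundary, the rate can be improved by the factor $\pi^2/4\approx2.47$ and no further. The factor depends on neither the measurement nor the dimension. The improvement comes from cancelling the effect of the rare repairs by exponentially small changes to the estimates for other data.

Section II fixes notation and recalls the Cramér–Rao bound. Section III proves matching lower and upper bounds for a fixed measurement. Section IV treats one qubit, first comparing with maximum likelihood and then optimizing over all measurements. Section V concludes.

## II. Physical estimators and the Cramér–Rao bound

Let $\mathcal S$ be the set of density matrices on $\mathbb C^d$, $d\ge2$, and put
$$
\mathcal S_\delta=\{\rho\in\mathcal S:\rho\ge\delta I\}.
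$$
Let $\Pi=\{\Pi_x\}_{x\in\mathcal X}$ be an informationally complete POVM with $k<\infty$ elements, all nonzero. It is applied independently to $N$ copies of $\rho$, with outcome distribution $p_\rho(x)=\operatorname{Tr}[\rho\Pi_x]$.

An estimator $\hat\rho$ is *physical* if it takes values in $\mathcal S$. We evaluate its bias, in operator norm, by
$$
b_\delta(\hat\rho)=\sup_{\rho\in\mathcal S_\delta}\|\mathbb E_\rho\hat\rho-\rho\|.
$$
A supremum is needed, because a constant estimator is unbiased at one state. Our loss function is $\Delta^{\rm HS}=\frac12\operatorname{Tr}(\hat\rho-\rho)^2$. Replacing a randomized estimator by its conditional mean given the data preserves physicality and bias and does not increase the expected loss. We may therefore use randomization freely.

For a probability vector $p$ on $\mathcal X$ and a Hermitian matrix $A$, define
$$
v(p,A)=\min\Big\{\operatorname{Var}_pY:\ Y:\mathcal X\to\mathbb R,\ \sum_xY(x)\Pi_x=A\Big\}.
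$$
This is a quadratic form in $A$. Since $\operatorname{Var}_pY=\min_c\mathbb E_p(Y-c)^2$, for $\lambda>0$ we have
$$
p'\ge\lambda p\quad\Longrightarrow\quad
\operatorname{Var}_{p'}Y\ge\lambda\operatorname{Var}_pY,\qquad v(p',A)\ge\lambda v(p,A).\tag{2}
$$
Thus $v$ is lower semicontinuous in $p$. It is also upper semicontinuous, being an infimum of continuous functions. By polarization, it is jointly continuous in $(p,A)$.

Let $\{T_a\}$ be an orthonormal basis of the traceless Hermitian matrices. If $p_\rho>0$, define the score $l_a(x)=\operatorname{Tr}[T_a\Pi_x]/p_\rho(x)$, the Fisher matrix $F=\mathbb E_\rho[ll^T]$, and
$$
U_\rho(x)=\rho+\sum_a(F^{-1}l(x))_aT_a .
$$
For $\rho'=\rho+\sum_a t_aT_a$ we have $\mathbb E_{\rho'}l=Ft$. Hence $\mathbb E_{\rho'}U_\rho=\rho'$ for every state $\rho'$. The Cramér–Rao inequality then gives
$$
v(p_\rho,A)=\operatorname{Var}_\rho\operatorname{Tr}[AU_\rho]=y\cdot F^{-1}y,\qquad y_a=\operatorname{Tr}[AT_a].\tag{3}
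$$
In particular, the Cramér–Rao bound for $\Delta^{\rm HS}$ is $\Gamma(\rho)/N$, where $\Gamma(\rho)=\frac12\sum_av(p_\rho,T_a)$.

For a unit vector $\psi$, write $v_{\rho\psi}=v(p_\rho,|\psi\rangle\langle\psi|)$, and set
$$
V=\max\{v_{\rho\psi}:\rho\in\mathcal S,\ \|\psi\|=1,\ \rho\psi=0\},\qquad N^*=\frac{2V}{\delta^2}.\tag{4}
$$
To see that $V>0$, choose $|\psi\rangle\langle\psi|$ proportional to no $\Pi_x$, and $\rho$ with kernel $\mathbb C\psi$. Then $p_\rho>0$, and no admissible $Y$ is constant.

For a qubit, $\mathcal S_\delta$ is the Bloch ball of radius $r=1-2\delta$. If $\psi$ has Bloch vector $-\mathbf e$, then $v_{\rho\psi}=\frac14\mathbf e\cdot F_{\mathbf s}^{-1}\mathbf e$. By continuity, $N^*$ is therefore asymptotic as $r\to1$ to the maximum of Eq. (1) over $\|\mathbf s\|=r$.

## III. Theoretical analysis

This section proves the following result.

**Theorem 1.** *Fix $\Pi$ as above and $\varepsilon>0$. There are $\delta_0,C>0$ such that the following hold whenever $0<\delta\le\delta_0$ and $N\ge CN^*\ln(1/\delta)$.*

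*(a) Every physical estimator satisfies*
$$b_\delta(\hat\rho)\ge\exp[-(\pi^2/4+\varepsilon)N/N^*].$$

*(b) Some physical estimator, depending on $\delta$, satisfies*
$$b_\delta(\hat\rho)\le\exp[-(\pi^2/4-\varepsilon)N/N^*]$$
*and $\mathbb E_\rho\Delta^{\rm HS}\le(\Gamma(\rho)+\varepsilon)/N$ for all $\rho\in\mathcal S_\delta$.*

In this regime, with $\delta\le1/e$, the ratio $(\ln N)/(N/N^*)$ tends to zero uniformly as $C\to\infty$. We use this to absorb fixed powers of $N$ into exponentials.

### A. Two bounds for entire functions

The constant comes from two lemmas with the same threshold $\pi^2/8$. Their proofs use the Poisson inequality and the maximum principle for subharmonic functions [11].

**Lemma 1.** *For $\kappa>\pi^2/8$ there are $R>1$ and $\gamma>0$ with the following property. If $M>0$, $h$ is entire, and*
$$
|h(z)|\le e^{M(\operatorname{Im}z)^2/2}\quad(|z|\le R),\qquad
|h(z)|\le e^{-\kappa M}\quad(z\in[1,R]),
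$$
*then $|h(0)|\le e^{-\gamma M}$.*

*Proof.* Fix a small $\xi>0$. Let $y$ be the odd function equal to $\min\{\omega,(1-\omega)/\xi\}$ on $[0,1]$ and to zero on $[1,\infty)$. For $\operatorname{Re}\zeta>0$, put
$$
W(\zeta)=\frac1{i\pi}\int_{\mathbb R}\frac{y(\omega)\,d\omega}{\zeta-i\omega}
=\frac2\pi\int_0^1\frac{\omega y(\omega)}{\zeta^2+\omega^2}\,d\omega .
$$
This is the Cauchy integral of a compactly supported Lipschitz function, so it is bounded and continuous up to the imaginary axis. The first expression gives $\operatorname{Im}W(i\omega)=-y(\omega)$. The second shows that $W(i\omega)$ is real and negative for $|\omega|>1$.

Set $a=1/W(\xi)$, $Z=1-aW$ and $R=1+\sup|Z|$. Then $Z(\xi)=0$ and $\operatorname{Im}Z(i\omega)=ay(\omega)$, and $Z(i\omega)\in[1,R]$ for $|\omega|>1$. Apply the Poisson inequality to the bounded holomorphic function $h\circ Z$ at $\xi$. Using $y^2\le\omega y$, we get
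$$
\frac{\ln|h(0)|}M
\le\frac2\pi\int_0^1\frac{\xi}{\xi^2+\omega^2}\,\frac{a^2y(\omega)^2}2\,d\omega-\frac{2\kappa}\pi\arctan\xi
\le\frac{a\xi}2-\frac{2\kappa}\pi\arctan\xi .
$$
As $\xi\to0$, dominated convergence gives $a\to\pi/2$. The right side divided by $\xi$ therefore tends to $\pi/4-2\kappa/\pi<0$. A sufficiently small fixed $\xi$ proves the claim. ∎

**Lemma 2.** *Let $0<\kappa<\pi^2/8$, $u=1-2\sqrt{2\kappa}/\pi$ and $\gamma=u^2/6$. For every $K>0$ there is $R$ with the following property. Suppose that $M>0$, $h$ is entire, $|h|\le\eta$ on the imaginary axis, and*
$$
|h(z)|\le\exp\{M[\operatorname{Re}(z^2/2-z)+\gamma]\}\qquad(|z|\le R,\ \operatorname{Re}z\ge0).
$$
*Then $|h(u+i\xi)|\le e^{-\gamma M}\max\{\eta,e^{-\kappa M}\}$ for all $\xi\in[-K,K]$.*

*Proof.* After dividing $h$ by $\max\{1,\eta e^{\kappa M}\}$, we may take $\eta=e^{-\kappa M}$. Let $\phi(\omega)=\min\{\omega^2/2,\kappa\}$, and let $\Phi$ be its Poisson integral in the right half-plane. Since $\kappa-\phi$ has compact support, we can choose $R>K+1$ so that $\Phi\ge\kappa-\gamma$ on the arc $|z|=R$.

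Consider the subharmonic function
$$
M^{-1}\ln|h(z)|-\operatorname{Re}(z^2/2-z).
$$
It is at most $\min\{\gamma,\omega^2/2-\kappa\}$ at the points $i\omega$ of the diameter, and at most $\gamma$ on the arc. It is therefore at most $\Phi-\kappa+2\gamma$ on the boundary of the half-disc, and hence inside.

For real $\xi,t$,
$$
\tfrac12[\phi(\xi+t)+\phi(\xi-t)]\le\min\{(\xi^2+t^2)/2,\kappa\}\le\xi^2/2+\phi(t).
$$
Consequently
$$
\Phi(u+i\xi)\le\frac{\xi^2}2+\frac u\pi\int_{\mathbb R}\frac{\phi(t)}{t^2}\,dt
=\frac{\xi^2}2+\frac{2u\sqrt{2\kappa}}\pi=\frac{\xi^2}2+u(1-u).
$$
Combining these bounds gives $M^{-1}\ln|h(u+i\xi)|\le-u^2/2-\kappa+2\gamma=-\kappa-\gamma$. ∎

### B. Lower bound on the bias

We prove Theorem 1(a). The outcome distribution remains a probability distribution slightly outside $\mathcal S$, and there a physical estimator must have a large bias. Lemma 1 limits how fast that bias can decrease toward the interior.

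Fix a small $\epsilon_1>0$ and $\kappa>\pi^2/8$. By continuity, there are $\psi$ and a state $\rho_0$ with kernel exactly $\mathbb C\psi$ such that
$$v_0:=v_{\rho_0\psi}\ge(1-\epsilon_1)V.$$
Every $p_{\rho_0}(x)$ is positive. Otherwise some $\Pi_x$ would be a multiple of $|\psi\rangle\langle\psi|$, and a multiple of the indicator of $x$ would show that $v_0=0$.

In Eq. (3), take $\rho=\rho_0$ and $A=|\psi\rangle\langle\psi|$, and put $H=v_0^{-1}\sum_a(F^{-1}y)_aT_a$. Then
$$
\langle\psi|H|\psi\rangle=1,\qquad \sum_x\frac{(\operatorname{Tr}[H\Pi_x])^2}{p_{\rho_0}(x)}=\frac1{v_0}.
$$
For complex $t$, define $p_t(x)=\operatorname{Tr}[(\rho_0+tH)\Pi_x]$ and the polynomial
$$
f(t)=\sum_{x_1,\dots,x_N}\langle\psi|\hat\rho(x_1,\dots,x_N)|\psi\rangle\prod_{i=1}^Np_t(x_i)-t .
$$
In a fixed neighborhood of $0$ we have $\operatorname{Re}p_t\ge p_{\rho_0}/(1+\epsilon_1)$ and $|t|\le1$. There, the inequality $|a+ib|\le a+b^2/(2a)$ for $a>0$ gives
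$$
\sum_x|p_t(x)|\le1+\frac{(1+\epsilon_1)(\operatorname{Im}t)^2}{2v_0},
\qquad
|f(t)|\le2\exp\frac{N(1+\epsilon_1)(\operatorname{Im}t)^2}{2v_0}.
$$

Now set
$$
h(z)=\tfrac12f\big(\delta[(1+2\epsilon_1)z-\epsilon_1]\big),\qquad
M=\frac{N(1+\epsilon_1)(1+2\epsilon_1)^2\delta^2}{v_0}.
$$
For small $\delta$, this function satisfies the first hypothesis of Lemma 1.

Zero is a simple eigenvalue of $\rho_0$, so for small real $t$ the least eigenvalue of $\rho_0+tH$ is $t+O(t^2)$. The points $z\in[1,R]$ correspond to $(1+\epsilon_1)\delta\le t\le O(\delta)$, and hence to states in $\mathcal S_\delta$. At these points $f$ is a diagonal element of the bias, so $|h|\le b_\delta(\hat\rho)$.

On the other hand, $p_{-\epsilon_1\delta}>0$ and $\hat\rho\ge0$ imply $h(0)\ge\epsilon_1\delta/2$. Since $M\ge2N/N^*$, taking $C\ge1/\gamma$ gives $e^{-\gamma M}\le\delta^2<h(0)$ for small $\delta$. The second hypothesis of Lemma 1 must therefore fail, and
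$$
b_\delta(\hat\rho)>e^{-\kappa M}\ge\exp\left[-2\kappa\,\frac{(1+\epsilon_1)(1+2\epsilon_1)^2}{1-\epsilon_1}\,\frac N{N^*}\right].
$$
Choosing $\kappa$ close to $\pi^2/8$ and $\epsilon_1$ small proves (a). ∎

### C. Cancelling a rare event

For the upper bound we need a uniformly small function of the data whose mean almost equals the probability of a given rare event. We obtain it by duality. The method of dualizing a bias problem and bounding a generating function by complex analysis comes from work on population recovery and functional estimation [12–14].

**Lemma 3.** *Let $\mathcal P$ be a family of distributions on a finite set, and let $m_0$ be a point of that set. Suppose that*
$$|Q(m_0)|\le\alpha\|Q\|_1+\beta$$
*for every finite real combination $Q=\sum_i\mu_iP_i$ with $P_i\in\mathcal P$ and $\sum_i|\mu_i|\le1$, where $\alpha,\beta>0$. Then some real function $c$ with $|c|\le\alpha$ satisfies $|P(m_0)-\mathbb E_Pc|\le\beta$ for all $P\in\mathcal P$.*

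*Proof.* The combinations $Q$ form a bounded convex set containing $\pm P$ for each $P\in\mathcal P$. By the minimax theorem,
$$
\min_{|c|\le\alpha}\sup_Q\Big[Q(m_0)-\sum_m c(m)Q(m)\Big]=\sup_Q\big[Q(m_0)-\alpha\|Q\|_1\big]\le\beta .\qquad∎
$$

Write $\mathbf m$ for the vector of outcome counts in $n$ trials and $P_p$ for its multinomial distribution. Put $\mathbf m\cdot Y=\sum_x\mathbf m(x)Y(x)$.

**Lemma 4.** *Fix $p_{\min}>0$, $B\ge1$ and $0<\kappa<\pi^2/8$. There are $\gamma,\nu,D_0>0$ with the following property. Suppose that a distribution $p_0$, a function $Y$, a count vector $\mathbf m_0$ and a number $D$ satisfy*
$$
p_0\ge p_{\min},\qquad |Y|\le B,\qquad \operatorname{Var}_{p_0}Y=1,\qquad \mathbf m_0\cdot Y\le B,\qquad 0<D\le D_0 .
$$
*Put $M=nD^2$. Then there is a real function $c$ of the counts with $|c|\le2e^{-\gamma M}$ and*
$$
|P_p(\mathbf m_0)-\mathbb E_pc|\le2e^{-\kappa M}
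$$
*for every distribution $p$ such that $|p/p_0-1|\le\nu$ and $\mathbb E_pY\ge D$.*

*Proof.* Take $u,\gamma$ from Lemma 2, and require $\nu\le1/2$ and $e^{D_0B}\le2$. Let $Q=\sum_i\mu_iP_{p_i}$ be a combination of admissible distributions as in Lemma 3, and let $\eta=\|Q\|_1$. For $\varphi:\mathcal X\to\mathbb C$, define
$$
G(\varphi)=\sum_{\mathbf m}Q(\mathbf m)e^{\mathbf m\cdot\varphi}=\sum_i\mu_i(\mathbb E_{p_i}e^{\varphi})^n .
$$
Then $|G(\varphi)|\le\eta$ whenever $\varphi$ is purely imaginary.

Fix $x_0\in\mathcal X$, and let $\theta$ range over $[-\pi,\pi]^{\mathcal X}$ with $\theta(x_0)=0$. By Fourier inversion, $Q(\mathbf m_0)$ is the average over $\theta$ of
$$
e^{uD\,\mathbf m_0\cdot Y-i\,\mathbf m_0\cdot\theta}\,G(-uDY+i\theta).
$$
The prefactor has modulus at most $2$. By Lemma 3, it suffices to prove that, for every $\theta$,
$$
|G(-uDY+i\theta)|\le e^{-\gamma M}\eta+e^{-\kappa M}.\tag{5}
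$$
Put $c_0=p_{\min}^2/(16\pi^2)$ and $K=\sqrt{(B^2+2\kappa)/c_0}$. We distinguish two cases.

*Case $\|\theta\|_\infty>KD$.* For admissible $p$, the tilted distribution $\tilde p\propto pe^{-uDY}$ is at least $p_{\min}/8$. Using $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, we obtain
$$
|\mathbb E_{\tilde p}e^{i\theta}|^2
=1-\sum_{x,x'}\tilde p(x)\tilde p(x')[1-\cos(\theta(x)-\theta(x'))]
\le1-c_0\|\theta\|_\infty^2 .
$$
Hoeffding's lemma and $\mathbb E_pY\ge0$ give $\mathbb E_pe^{-uDY}\le e^{D^2B^2/2}$. The left side of Eq. (5) is thus at most $e^{M(B^2-c_0K^2)/2}=e^{-\kappa M}$.

*Case $\|\theta\|_\infty\le KD$.* Write $\theta=D(-\xi Y+\vartheta)$ with $\operatorname{Cov}_{p_0}(\vartheta,Y)=0$. Then $|\xi|\le K$ and $|\vartheta|\le K(1+B)$. Define
$$
h(z)=G\big(D(-zY+i\vartheta)\big).
$$
It is bounded by $\eta$ on the imaginary axis, and $|h(u+i\xi)|$ is the left side of Eq. (5).

Take $R$ from Lemma 2. For $z=z_1+iz_2$ with $z_1\ge0$ and $|z|\le R$, the cumulant expansion gives
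$$
\begin{aligned}
\ln\big|\mathbb E_pe^{D(-zY+i\vartheta)}\big|
&=-Dz_1\mathbb E_pY+\frac{D^2}2\big[z_1^2\operatorname{Var}_pY-\operatorname{Var}_p(\vartheta-z_2Y)\big]+O(D^3)\\
&\le D^2\Big[-z_1+\frac{z_1^2-z_2^2}2+O(\nu+D)\Big].
\end{aligned}
$$
In the second line we replaced $p$ by $p_0$ in the variances, at cost $O(\nu)$, and used $\operatorname{Var}_{p_0}(\vartheta-z_2Y)\ge z_2^2$. The implied constants depend only on $B,K,R$. Choose $\nu$ and $D_0$ so that the error in the bracket is at most $\gamma$. Lemma 2 then gives Eq. (5). ∎

### D. An estimator attaining the bound

We prove Theorem 1(b). The estimator locates the state roughly, forms an exactly unbiased linear estimate, and repairs that estimate when necessary. Lemma 4 then cancels the mean of each repair.

**Reduction to positive POVM elements.** Replace each outcome, with probability $\lambda$, by a uniformly random one. This implements the POVM
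$$\Pi'_x=(1-\lambda)\Pi_x+\lambda I/k.$$
With $\bar Y=k^{-1}\sum_xY(x)$, the bijection $Y\mapsto Y'=(Y-\lambda\bar Y)/(1-\lambda)$ satisfies $\sum_x Y'(x)\Pi'_x=\sum_xY(x)\Pi_x$. Hence the function $v$ for $\Pi'$ is $v'(p,A)=v(p,A)/(1-\lambda)^2$.

By continuity, $V'\to V$ and $\Gamma'\to\Gamma$ uniformly as $\lambda\to0$. It is therefore enough to prove (b) when $\Pi_x\ge p_{\min}I$ for some $p_{\min}>0$.

**Choice of constants.** Now $U_\sigma$ is continuous on all of $\mathcal S$, and $v_{\sigma\psi}$ is continuous and positive. Define
$$
Y_{\sigma\psi}(x)=\frac{\langle\psi|U_\sigma(x)|\psi\rangle}{\sqrt{v_{\sigma\psi}}}.
$$
By Eq. (3), it has variance one under $p_\sigma$. Choose $B\ge1$ bounding all $|Y_{\sigma\psi}|$ and all $v_{\sigma\psi}^{-1/2}$.

Fix a small $\epsilon_1>0$ and $\kappa<\pi^2/8$. Take $\gamma,\nu,D_0$ from Lemma 4, decreasing $\nu$ so that $\nu\le\epsilon_1$. Set
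$$
D^2=\frac{1-\epsilon_1}{1+\epsilon_1}\,\frac{\delta^2}V,\qquad
\Omega_\sigma=\{\rho\in\mathcal S_\delta:|p_\rho/p_\sigma-1|\le\nu\}.
$$
For small $\delta$ we have $D\le D_0$. We also claim that
$$
\mathbb E_\rho Y_{\sigma\psi}=\frac{\langle\psi|\rho|\psi\rangle}{\sqrt{v_{\sigma\psi}}}\ge D
\qquad\text{for all }\sigma,\ \psi\text{ and }\rho\in\Omega_\sigma.\tag{6}
$$
By compactness, there is $\tau>0$ such that $v_{\rho\psi}\le(1+\epsilon_1)V$ whenever $\langle\psi|\rho|\psi\rangle\le\tau$. In that case Eq. (6) follows from $\langle\psi|\rho|\psi\rangle\ge\delta$ and from Eq. (2), which gives $v_{\sigma\psi}\le v_{\rho\psi}/(1-\nu)$. In the other case, the left side of Eq. (6) exceeds a positive constant independent of $\delta$.

**Localization.** We use the familiar two-stage device, as in Ref. [15]. From the first $\lceil\epsilon_1N\rceil$ trials, choose a state $\sigma$ for which $p_\sigma$ is closest to the observed frequencies in the maximum norm.

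Let $\rho\in\mathcal S_\delta$ be the true state. If the frequencies are within $\nu p_{\min}/2$ of $p_\rho$, then $\rho\in\Omega_\sigma$. Hoeffding's inequality therefore gives
$$
\Pr\nolimits_\rho(\rho\notin\Omega_\sigma)\le2ke^{-c_1N},\tag{7}
$$
with $c_1>0$ independent of $\delta$.

**The estimator.** Let $\mathbf m$ be the counts in the remaining $n$ trials, and put $M=nD^2$. Conditionally on $\sigma$, the matrix
$$
L(\mathbf m)=\frac1n\sum_x\mathbf m(x)U_\sigma(x)
$$
is an unbiased estimate with unit trace and uniformly bounded norm.

Call a count vector $\mathbf m_0$ *bad* if $L(\mathbf m_0)$ has an eigenvalue below $1/n$. A corresponding unit eigenvector $\psi$ satisfies $\mathbf m_0\cdot Y_{\sigma\psi}\le B$. By Eq. (6), Lemma 4 with $p_0=p_\sigma$ supplies a function $c_{\mathbf m_0}$ that works for every $\rho\in\Omega_\sigma$. Define
$$
\hat\rho(\mathbf m)=L(\mathbf m)+\sum_{\mathbf m_0\ \mathrm{bad}}\big[\mathbf 1\{\mathbf m=\mathbf m_0\}-c_{\mathbf m_0}(\mathbf m)\big]\Big(\frac Id-L(\mathbf m_0)\Big).\tag{8}
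$$

This matrix has unit trace. Without the terms $c_{\mathbf m_0}$, it equals $I/d$ for bad counts and $L(\mathbf m)$ otherwise, so it is at least $I/n$ once $n\ge d$. There are at most $(n+1)^k$ count vectors, so the omitted terms have total norm $O(N^ke^{-\gamma M})$. For large $C$ this is at most $1/n$. Thus $\hat\rho$ is physical.

**Bias.** If $\rho\in\Omega_\sigma$, Lemma 4 and Eq. (8) bound the conditional bias by $O(N^ke^{-\kappa M})$. Otherwise the conditional bias is at most one. By Eq. (7),
$$
b_\delta(\hat\rho)\le O(N^ke^{-\kappa M})+2ke^{-c_1N},\qquad
\kappa M=2\kappa\,\frac nN\,\frac{1-\epsilon_1}{1+\epsilon_1}\,\frac N{N^*}.
$$
Choose $\kappa$ close to $\pi^2/8$ and $\epsilon_1$ small, and then $\delta_0$ small and $C$ large. This gives the stated bound on the bias.

**Expected loss.** Condition on $\sigma$ with $\rho\in\Omega_\sigma$. By Lemma 4, each bad count vector has probability at most $2e^{-\gamma M}+2e^{-\kappa M}$. For the other count vectors, $\|\hat\rho-L\|\le1/n$. Hence $\mathbb E_\rho\|\hat\rho-L\|^2=O(N^{-2})$ for large $C$. Equations (2) and (3) give
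$$
\mathbb E_\rho\,\tfrac12\operatorname{Tr}(L-\rho)^2\le\frac{(1+\nu)\Gamma(\sigma)}n\le\frac{1+\nu}{1-\nu}\,\frac{\Gamma(\rho)}n .
$$
The Cauchy–Schwarz inequality and Eq. (7) now yield
$$N\,\mathbb E_\rho\Delta^{\rm HS}\le(1+O(\epsilon_1))\Gamma(\rho)+O(N^{-1/2})$$
uniformly on $\mathcal S_\delta$, with an absolute constant in $O(\epsilon_1)$. Since $\Gamma$ is bounded, this completes the proof of Theorem 1. ∎

## IV. One-qubit analysis

In this section $d=2$ and $r=1-2\delta$.

### A. Three orthogonal projective measurements

The example studied in Ref. [4] is the Pauli POVM $\Pi_{\alpha\pm}=(I\pm\sigma_\alpha)/6$, $\alpha=1,2,3$. Here $F_{\mathbf s}^{-1}=3\operatorname{diag}(1-s_\alpha^2)$, so
$$
4V=\max_{\|\mathbf e\|=1}3\Big(1-\sum_\alpha e_\alpha^4\Big)=2,\qquad N^*=\frac4{(1-r)^2}.
$$
By Theorem 1, the optimal bias exponent per trial is asymptotic to $\pi^2(1-r)^2/16$. We now show, without a Gaussian approximation, that maximum likelihood falls short of it.

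**Theorem 2.** *For the Pauli POVM and every $\varepsilon>0$, there is $\delta_0>0$ such that, for each fixed $0<\delta\le\delta_0$ and all sufficiently large $N$,*
$$
b_\delta(\hat\rho^{\rm ml})\ge\exp[-(1+\varepsilon)N/N^*].
$$

*Proof.* Take $\mathbf s=r(1,1,1)/\sqrt3$ with $r\ge1/2$. In terms of the counts, put
$$s^{\rm li}_\alpha=\frac{N_{\alpha+}-N_{\alpha-}}{N_{\alpha+}+N_{\alpha-}},$$
with value zero if the denominator vanishes. Then $|\mathbb E s_\alpha^{\rm li}-s_\alpha|\le(2/3)^N$. By Hoeffding's inequality, all three $s^{\rm li}_\alpha$ are positive except with probability $O(e^{-cN})$, for an absolute constant $c>0$.

When they are positive, $s^{\rm ml}_\alpha\le s^{\rm li}_\alpha$ for every $\alpha$. Otherwise, lowering that coordinate to $s^{\rm li}_\alpha$ would increase the likelihood while staying in the Bloch ball. It follows that
$$
\sum_\alpha(s^{\rm li}_\alpha-s^{\rm ml}_\alpha)\ge\|\mathbf s^{\rm li}-\mathbf s^{\rm ml}\|\ge(\|\mathbf s^{\rm li}\|-1)_+ .
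$$
Taking expectations, and decreasing $c$ if necessary,
$$
\sum_\alpha(s_\alpha-\mathbb Es^{\rm ml}_\alpha)\ge\mathbb E(\|\mathbf s^{\rm li}\|-1)_+-O(e^{-cN}).\tag{9}
$$

Let $r'=1+(1-r)^2$, and take one count vector with $N_{\alpha\pm}=N(1\pm r'/\sqrt3)/6+O(1)$. For it, $\|\mathbf s^{\rm li}\|\to r'>1$. By Stirling's formula its probability is $e^{-N\mathcal K+O(\ln N)}$, where $\mathcal K$ is the relative entropy between $\pm1$-valued variables with means $r'/\sqrt3$ and $r/\sqrt3$. As $r\to1$,
$$\mathcal K=(1+o(1))\frac{(1-r)^2}4=\frac{1+o(1)}{N^*}.$$
In particular $\mathcal K<c$ for small $\delta$, and Eq. (9) proves the claim. ∎

### B. Arbitrary measurements

We finally allow any measurement on the $N$ copies, followed by any physical estimate. This includes adaptive and collective schemes. Let $\beta^{\rm all}_N(\delta)$ be the infimum of $b_\delta$ over all such schemes.

**Theorem 3.** *For one qubit and every $\varepsilon>0$, there are $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$ and $N\ge C\delta^{-1}\ln(1/\delta)$,*
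$$
e^{-(\pi^2/2+\varepsilon)N\delta}\le\beta^{\rm all}_N(\delta)\le e^{-(\pi^2/2-\varepsilon)N\delta}.
$$

This is the rate of Theorem 1 with $N^*$ replaced by $1/(1-r)$. Write $B_{n,i}(q)=\binom niq^i(1-q)^{n-i}$.

*Proof of the lower bound.* For $N$ copies of a uniformly random pure qubit state, no scheme has mean fidelity above $(N+1)/(N+2)$ [3]. By linearity, this also covers mixed estimates. Thus every scheme admits an orthonormal pair $\varphi,\psi$ with
$$\mathbb E_\varphi\langle\psi|\hat\rho|\psi\rangle\ge\frac1{N+2}.$$

Let $\rho_q=(1-q)|\varphi\rangle\langle\varphi|+q|\psi\rangle\langle\psi|$. The state $\rho_q^{\otimes N}$ is a mixture of fixed states with weights $B_{N,i}(q)$, and $q=\sum_i(i/N)B_{N,i}(q)$. Hence
$$
f(q):=\mathbb E_{\rho_q}\langle\psi|\hat\rho|\psi\rangle-q=\sum_if_iB_{N,i}(q),\qquad|f_i|\le1 .
$$
For complex $w$, it follows that
$$
|f(\sin^2w)|\le(|\sin w|^2+|\cos w|^2)^N=\cosh^N(2\operatorname{Im}w)\le e^{2N(\operatorname{Im}w)^2}.
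$$

Fix $\kappa>\pi^2/8$. Put $w_0=\arcsin\sqrt\delta$, $h(z)=f(\sin^2(w_0z))$ and $M=4Nw_0^2$. The first hypothesis of Lemma 1 holds. Once $Rw_0\le\pi/4$, we also have $|h|\le b_\delta$ on $[1,R]$. For large $C$,
$$h(0)\ge\frac1{N+2}>e^{-\gamma M}.$$
Lemma 1 therefore forces $b_\delta>e^{-4\kappa Nw_0^2}$. Since $w_0^2/\delta\to1$, the lower bound follows. ∎

For the upper bound we need a counterpart of Lemma 4 for a binomial variable with small mean.

**Lemma 5.** *For $0<\kappa<\pi^2/2$ there are $q_0,\gamma>0$ with the following property. For every $n\geq1$ and $0<\delta\le q_0^2$, there are real numbers $c_i$ with $|c_i|\le e^{-\gamma n\delta}$ and*
$$
\Big|(1-q)^n-\sum_{i=0}^nc_iB_{n,i}(q)\Big|\le e^{-\kappa n\delta}\qquad(\delta\le q\le q_0).
$$

*Proof.* Choose $q_0<1/4$ so small that
$$\frac{2\kappa}{1-2q_0}<(1-q_0)\pi^2,$$
and put $M=n\delta$. A combination $Q$ of binomial distributions as in Lemma 3 has generating function
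$$G(z)=\sum_j\mu_j(1-q_j+q_jz)^n,\qquad q_j\in[\delta,q_0].$$
It satisfies $G(0)=Q(0)$, and $|G|\le\|Q\|_1$ on the unit disc.

By Lemma 3, it suffices to show that $|G(0)|\le e^{-\gamma M}\max\{\|Q\|_1,e^{-\kappa M}\}$. Scaling down the $\mu_j$, we may assume $\|Q\|_1\le e^{-\kappa M}$. Define
$$
g(w)=M^{-1}\ln|G(1-1/w)|+\kappa .
$$
This function is subharmonic and bounded above on $\operatorname{Re}w\ge q_0$, and $g\le0$ on $\operatorname{Re}w\ge1/2$. We must prove that $g(1)\le-\gamma$.

On the line $\operatorname{Re}w=q_0$, for $q\in[\delta,q_0]$,
$$
|1-q/w|^2=1-\frac{q(2q_0-q)}{|w|^2}\le1-2\delta(1-q_0)\operatorname{Re}\frac1w .
$$
Thus $g\le\kappa-(1-q_0)\operatorname{Re}(1/w)$ on that line.

The function $1/w-\pi\cot\pi w$ is bounded and holomorphic on the strip $0\le\operatorname{Re}w\le1/2$, and its real part is nonnegative on both edges. Hence $\operatorname{Re}(1/w)\ge\operatorname{Re}(\pi\cot\pi w)$ inside. Also, $\operatorname{Re}\cot\pi w=0$ on the right edge.

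Write $w=\frac12-t+iy$. The maximum principle on the strip $q_0\le\operatorname{Re}w\le1/2$ now gives
$$
g(w)\le\frac{2\kappa t}{1-2q_0}-(1-q_0)\operatorname{Re}(\pi\cot\pi w)
=\frac{2\kappa t}{1-2q_0}-\frac{(1-q_0)\pi\sin2\pi t}{\cosh2\pi y+\cos2\pi t}.
$$
As $(t,y)\to(0,0)$, the right side divided by $t$ has a negative limit. So $g\le-c't$ on the left half of a small closed disc centered at $1/2$, where $c'>0$ and the radius depend only on $\kappa$.

Consider the union of this disc with the half-plane $\operatorname{Re}w>1/2$. On this domain $g\le0$. On a fixed boundary arc of positive harmonic measure, $g$ is below a fixed negative constant. The two-constants theorem [11] gives $g(1)\le-\gamma$, with $\gamma>0$ depending only on $\kappa$. ∎

*Proof of the upper bound in Theorem 3.* Fix $\kappa<\pi^2/2$ and a small $\epsilon_1>0$, and apply Lemma 5 with $n=\lfloor(1-\epsilon_1)N\rfloor$. Put
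$$
P(q)=(1-q)^{N-2-n}\Big[(1-q)^n-\sum_ic_iB_{n,i}(q)\Big].
$$
For $q\in[q_0,1]$ we have $|P(q)|\le2(1-q_0)^{N-2-n}$. Thus, for small $\delta$,
$$
|P(q)|\le e^{-\kappa n\delta}\qquad(\delta\le q\le1).\tag{10}
$$

The part of $P$ involving the $c_i$ is the mean of a function of $N$ Bernoulli variables that is bounded by $\max_i|c_i|$. Conditioning on their sum shows that $P=\sum_iP_iB_{N,i}$, with
$$
P_i=\binom2i\Big/\binom Ni+e_i,\qquad|e_i|\le e^{-\gamma n\delta}.
$$

We use the standard covariant measurement for mixed qubits [16]. First measure the total spin $j=N/2-l$. Its multiplicity is
$$m_l=\binom Nl-\binom N{l-1}\ge\frac1{N+1}\binom Nl.$$
Then measure a direction $\mathbf n$ with the spin coherent states. With $d\mathbf n$ the uniform probability measure and $\mathbf J$ the spin operator, these satisfy
$$
(2j+1)\int\mathbf n\,|j,\mathbf n\rangle\langle j,\mathbf n|\,d\mathbf n=\frac{\mathbf J}{j+1}.
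$$
Output the Bloch vector $\Lambda_l\mathbf n$, where
$$\Lambda_l=(j+1)(2/N+a_l).$$
The choice $a_l=0$ is unbiased, since $\operatorname{Tr}[\rho^{\otimes N}\mathbf J]=N\mathbf s/2$. For $j>0$ it is the qubit case of the estimator of Ref. [8], and it is unphysical at $l=0$.

For general $a_l$, rotate the true Bloch vector to $(0,0,1-2q)$, with $q\in[\delta,1/2]$. By symmetry the bias lies along this axis. Evaluating it in the joint eigenbasis of total spin and $J_z$ gives
$$
\sum_{i=0}^N\Big(\frac N2-i\Big)q^i(1-q)^{N-i}S_{\min\{i,N-i\}},\qquad S_l=\sum_{l'\le l}m_{l'}a_{l'} .\tag{11}
$$
Define $a_l=(S_l-S_{l-1})/m_l$ by prescribing $S_{-1}=0$ and
$$
S_l=-\frac4N\binom Nl\frac{P_l-P_{N-l}}{N/2-l}\qquad(0\le l<N/2),
$$
with $S_{N/2}=0$ when $N$ is even. Then Eq. (11) equals $-\frac4N[P(q)-P(1-q)]$. By Eq. (10), $b_\delta\le e^{-\kappa n\delta}$.

It remains to check that $|\Lambda_l|\le1$. If all $e_i$ were zero, the only nonzero $S_l$ would be
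$$
S_0=-\frac8{N^2},\qquad S_1=-\frac{16}{N(N-2)},\qquad S_2=-\frac8{N(N-4)} .
$$
These give
$$
\Lambda_0=1-\frac2N-\frac8{N^2},\qquad
\Lambda_1=1-\frac4{N^2}+O(N^{-3}),
$$
and $\Lambda_l=1-2(l-1)/N+O(N^{-3})$ for $l\ge2$. Hence $|\Lambda_l|\le1-N^{-2}$ for all $l$ when $N$ is large.

By the lower bound on $m_l$, restoring the $e_i$ changes each $\Lambda_l$ by $O(Ne^{-\gamma n\delta})$. For large $C$ this is below $N^{-2}$, so the scheme is physical. Taking $\kappa$ close to $\pi^2/2$ and $\epsilon_1$ small completes the proof. ∎

## V. Conclusions

We have found the optimal exponential rate at which a physical estimator can lose its worst-case bias on $\mathcal S_\delta$, to leading order as $\delta\to0$. For a fixed finite informationally complete measurement and $N\gg N^*\ln(1/\delta)$, the scale $N^*$ of Ref. [4] can be replaced by $(4/\pi^2)N^*$, and by nothing smaller. This is possible without exceeding the Cramér–Rao value of the expected squared Hilbert–Schmidt distance at leading order. For one qubit with arbitrary measurements, the optimal scale is $4/[\pi^2(1-r)]$, in the regime of Theorem 3.

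Both exponents can be written as $\frac{\pi^2}8ND^2$. For a fixed measurement $D=\delta/\sqrt V$, and for arbitrary qubit measurements $D=2\sqrt\delta$. To leading order, these are the distances from $\mathcal S_\delta$ to the boundary in the classical and quantum Fisher metrics.

Our estimators depend on $\delta$ and are defined through convex feasibility problems; we have not given closed forms or efficient algorithms for them. The exact exponent at fixed $\delta$, and the exponent for collective measurements when $d\ge3$, remain open.
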